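\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{pf}{\par\noindent\textbf{Proof:}\ }{\hfill$\Box$\par\medskip}

\newcommand{\RR}{\mathbb{R}}\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}\newcommand{\XX}{\mathbb{X}}
\newcommand{\GG}{\mathbb{G}}\newcommand{\YY}{\mathbb{Y}}
\newcommand{\D}{\mathcal{D}}\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mA}{\mathrm{A}}\newcommand{\mB}{\mathrm{B}}
\newcommand{\mE}{\mathrm{E}}\newcommand{\mF}{\mathrm{F}}
\newcommand{\mG}{\mathrm{G}}\newcommand{\mH}{\mathrm{H}}
\newcommand{\mK}{\mathrm{K}}\newcommand{\mL}{\mathrm{L}}
\newcommand{\mM}{\mathrm{M}}\newcommand{\mN}{\mathrm{N}}
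\newcommand{\mP}{\mathrm{P}}\newcommand{\mQ}{\mathrm{Q}}
\newcommand{\mR}{\mathrm{R}}\newcommand{\mS}{\mathrm{S}}
\newcommand{\mT}{\mathrm{T}}\newcommand{\mW}{\mathrm{W}}
\newcommand{\mX}{\mathrm{X}}\newcommand{\mY}{\mathrm{Y}}
\newcommand{\mZ}{\mathrm{Z}}
\newcommand{\bp}{\boldsymbol{p}}\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bv}{\boldsymbol{v}}\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bx}{\boldsymbol{x}}\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dive}{\operatorname{div}}

\title{\bf Generalized Optimized Schwarz Methods:\\
the worst case over all subdomain partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
On each fixed subdomain partition, GMRes converges superlinearly for the
Generalized Optimized Schwarz Method [Claeys, 2026]. We ask how slow it can
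become when the partition varies and the Helmholtz problem stays fixed. The
impedance is the Dirichlet-to-Neumann map of $-\Delta+\kappa^2$, plus a mass
term on the absorbing boundary if there is one. We prove that the inverse of
the skeleton operator is then a compression of a single operator, independent
of the partition. Hence the inf-sup constant is non-increasing under
refinement, and has a positive limit as the subdomains shrink. For a
non-resonant Neumann cavity in dimension $d\geq2$, the worst case of GMRes over
all Lipschitz partitions has asymptotic convergence factor exactly $\sqrt2-1$.
With an absorbing boundary, this factor is at most a second universal constant,
smaller than $1/2$, with equality if the boundary has a flat piece. On shape
regular partitions, convergence is superlinear uniformly in the number of
subdomains, with no coarse space. The multiplicative constants in these
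estimates depend on the boundary value problem.
\end{abstract}

\section*{Introduction}

The Generalized Optimized Schwarz Method (GOSM) of
\cite{Claeys21,ClaeysParolin,ClaeysBoundary} is a non-overlapping domain
decomposition method for harmonic waves that descends from the algorithm of
Despr\'es \cite{Despres}; see \cite{Pechstein} for a unified account. It leads
to an equation $(\Id+\Pi\mS)\bp=\bff$ on the skeleton of the partition, where
$\mS$ solves the wave equation in each subdomain and $\Pi$ is a non-local
exchange operator. The partition may be arbitrary.

Claeys \cite{Claeys26} recently observed that $\mS-i\Id$ is compact for a
natural class of impedances. He deduced that GMRes converges superlinearly, and
built a coarse space from low rank approximations of $\mS-i\Id$. This
compactness is not uniform in the partition: as we shall see, each interior
subdomain gives $\mS-i\Id$ a singular value at least equal to $\sqrt2$. This
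raises the following question. \emph{For a given wave problem, what is left of
superlinear convergence when the partition is chosen in the worst possible
way?}

The estimates that we know to be uniform in the partition rest on coercivity
\cite{ClaeysParolin,ClaeysNSA}. They give a convergence factor that tends to
$1$ when the inf-sup constant of the wave problem tends to $0$. The influence
of the number of subdomains was examined numerically, for Maxwell's equations
in growing domains, in \cite{CCP}. For overlapping one-level methods,
scalability was analyzed in \cite{BDKP} in the case of strips with absorption.
The paper \cite{BCM} studies another limit of GOSM, in which the partition is
fixed and the exchange operator becomes local.

\medskip
We answer the question for one specific impedance. For a Neumann boundary, it
is the reference impedance $\mT_+$ of \cite{Claeys26}. For an absorbing
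boundary, it is $\mT_+$ plus a mass term on that boundary. The starting point
is an exact identity. The trace spaces of all partitions embed isometrically in
one Hilbert space, they grow under refinement, and $(\Id+\Pi\mS)^{-1}$ is the
compression to the trace space of a fixed operator. It follows that the inf-sup
constant of $\Id+\Pi\mS$ is monotone under refinement and has a positive limit
as the subdomains shrink. In this limit $\Pi\mS$ becomes, up to a phase, a
Crank--Nicolson step for the wave equation. The mass term cannot be omitted:
with $\mT_+$ and an absorbing boundary, the inf-sup constant tends to zero.

We then consider the largest relative residual that GMRes can leave after $n$
iterations, over all partitions and all initial residuals. For a non-resonant
Neumann cavity, its $n$-th root tends to $\sqrt2-1$, whatever the cavity, the
frequency and the dimension $d\geq 2$. For an absorbing boundary with a flat
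piece, it tends to another universal constant, smaller than $1/2$, and the
upper bound does not need the flat piece. So superlinear convergence is not
uniform over all partitions. We prove that it is uniform over shape regular
ones, however many subdomains they have. These results concern iteration counts
for a fixed wave problem. The number of iterations needed to reach the
asymptotic regime may depend on the frequency, and we do not discuss the cost
of applying $\Pi$.

\medskip
The closest antecedent of our identity is \cite[Thm.~8.2]{ClaeysNSA}, which
factorizes $(\Id+\Pi\mS)^{-1}$, for one given partition, through an oblique
projector on Cauchy data. Our partition independent operator has the algebraic
form of the Eyre--Milton scheme for composite materials \cite{EyreMilton}. The
analysis of GMRes borrows the complex analytic treatment of compact
perturbations due to Nevanlinna \cite{Nevanlinna,Nevanlinna96} (see
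\cite{Blechta} for another approach) and the determinant argument of Moret
\cite{Moret}.

\medskip
Sections \ref{sec:problem}--\ref{sec:skeleton} recall the wave problem and its
skeleton formulation. Section \ref{sec:volume} proves the compression identity,
and Section \ref{sec:refinement} applies it to refinement. The last section
deals with GMRes, first for arbitrary partitions and then for shape regular
ones.

\section{Wave propagation problem}\label{sec:problem}

Let $\Omega\subset\RR^d$, $d\geq2$, be a bounded Lipschitz domain, and fix
$\kappa>0$ and $\kappa_*\geq0$. We study the equation $\Delta u+\kappa^2u=-f$
in $\Omega$, with $\partial_{\bn}u-i\kappa_*u=0$ on $\partial\Omega$. The
boundary is of Neumann type if $\kappa_*=0$ and absorbing if $\kappa_*>0$. The
sesquilinear form of this problem is
\[
 a(u,v):=\int_\Omega\nabla u\cdot\nabla\overline v-\kappa^2u\overline v\,d\bx
 -i\kappa_*\int_{\partial\Omega}u\overline v\,ds .
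\]
On any open set $\omega$ we use the norm
$\|v\|^2_{\mH^1(\omega)}:=\|\nabla v\|^2_{L^2(\omega)}
+\kappa^2\|v\|^2_{L^2(\omega)}$. The problem is assumed well posed throughout:
\begin{equation}\label{eq:alpha}
 \alpha:=\inf_{u\neq0}\ \sup_{v\neq0}\
 \frac{|a(u,v)|}{\|u\|_{\mH^1(\Omega)}\|v\|_{\mH^1(\Omega)}}>0 .
\end{equation}
The letter $C$ denotes constants that may depend on $\Omega,\kappa,\kappa_*$,
but never on the partition. Duality pairings $\langle\cdot,\cdot\rangle$ are
bilinear, and $(\cdot,\cdot)$ denotes a scalar product. The singular values of
a bounded operator are
$\sigma_j(\mX):=\inf\{\|\mX-\mF\|,\ \operatorname{rank}\mF<j\}$.

\section{Multi-domain setting}\label{sec:multi}

A \emph{partition} is a finite family $\D=\{\Omega_1,\dots,\Omega_J\}$ of
disjoint Lipschitz domains $\Omega_j\subset\Omega$ whose closures cover
$\overline\Omega$. We write $\Sigma:=\bigcup_j\partial\Omega_j$ and
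$h(\D):=\max_j\operatorname{diam}\Omega_j$. The sets
$\Gamma_j:=\partial\Omega_j\cap\partial\Omega$ cover $\partial\Omega$ and
overlap only on null sets. A partition $\D'$ \emph{refines} $\D$ if each
element of $\D'$ is contained in an element of $\D$. Set
\[
 \HH(\Omega):=\prod_j\mH^1(\Omega_j),\qquad
 \HH(\Sigma):=\prod_j\mH^{1/2}(\partial\Omega_j),
\]
and let $\mB:\HH(\Omega)\to\HH(\Sigma)$ be the subdomain-wise trace map, which
is onto. We regard elements of $\HH(\Omega)$ as functions on $\Omega$, and take
their gradients and their traces on $\partial\Omega$ subdomain-wise. Then
$\ker\mB\subset\mH^1(\Omega)\subset\HH(\Omega)$. Let $\mR$ be the inclusion of
the space of single valued traces $\mB(\mH^1(\Omega))$ into $\HH(\Sigma)$.
Define $\mA:\HH(\Omega)\to\HH(\Omega)'$ and the self-adjoint operator
$\mT_+:\HH(\Sigma)\to\HH(\Sigma)'$ by
\begin{align*}
 \langle\mA u,v\rangle&:=\sum_j\int_{\Omega_j}\nabla u\cdot\nabla v
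 -\kappa^2uv\,d\bx-i\kappa_*\int_{\Gamma_j}uv\,ds,\\
 \langle\mT_+v,\overline v\rangle&:=
 \min\Big\{\sum_j\|u\|^2_{\mH^1(\Omega_j)},\ u\in\HH(\Omega),\ \mB u=v\Big\}.
\end{align*}
The diagonal blocks of $\mT_+$ are the Dirichlet-to-Neumann maps of
$-\Delta+\kappa^2$ in the subdomains.

\section{Skeleton formulation}\label{sec:skeleton}

We recall the three components of GOSM, together with the properties that we
need. They can be found in \cite[Sec.~4 and 5.1]{Claeys26}, see also
\cite{ClaeysBoundary}.

\begin{itemize}
\item[\textbf{a)}] \textbf{Impedance.} An admissible impedance is a block
diagonal, self-adjoint, positive definite $\mT:\HH(\Sigma)\to\HH(\Sigma)'$ such
that $\mT-\mT_+$ is compact. The space $\HH(\Sigma)'$ always carries the norm
$\|\bp\|^2:=\langle\mT^{-1}\bp,\overline\bp\rangle$. We will mainly use the
admissible impedance
\begin{equation}\label{eq:Tsharp}
 \langle\mT_\sharp v,w\rangle:=\langle\mT_+v,w\rangle
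 +\kappa_*\sum_j\int_{\Gamma_j}v_jw_j\,ds .
\end{equation}

\item[\textbf{b)}] \textbf{Exchange.} The operator
$\Pi:=2\mT\mR(\mR^*\mT\mR)^{-1}\mR^*-\Id$ is the orthogonal reflection of
$\HH(\Sigma)'$ that equals $\Id$ on $\mT\mB(\mH^1(\Omega))$ and $-\Id$ on
$\ker\mR^*$.

\item[\textbf{c)}] \textbf{Scattering.} The operator $\mA-i\mB^*\mT\mB$ is an
isomorphism. The scattering operator
$\mS:=\Id+2i\mT\mB(\mA-i\mB^*\mT\mB)^{-1}\mB^*$ is a contraction, and
$\mS-i\Id$ is compact.
\end{itemize}
The wave problem is equivalent to an equation $\mL\bp=\bff$ in $\HH(\Sigma)'$,
where
\[
 \mL:=\Id+\Pi\mS .
\]
This operator is invertible, $\|\mL\|\leq2$, and we set
$\gamma_\star:=\|\mL^{-1}\|^{-1}$. We write $\mL_\D$ and $\gamma_\star(\D)$
when the partition needs to be specified.

Call $u\in\HH(\Omega)$ a \emph{local solution} if $\mA u$ vanishes on
$\ker\mB$. In this case $\mA u=\mB^*\bl$ for a unique $\bl\in\HH(\Sigma)'$. By
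c), the map $u\mapsto\bp:=\bl-i\mT\mB u$ is a bijection from local solutions
onto $\HH(\Sigma)'$, and
\begin{equation}\label{eq:local}
 \mS\bp=\bl+i\mT\mB u,\qquad
 \mL\bp=(\Id+\Pi)\bl-i(\Id-\Pi)\mT\mB u .
\end{equation}
Testing with plane waves, as in Friedlander's work on Dirichlet and Neumann
eigenvalues \cite{Friedlander}, shows that the compactness of $\mS-i\Id$ is not
uniform.

\begin{prop}\label{prop:obstruction}
Let $\mT$ be admissible, and suppose that $J_0\geq1$ subdomains satisfy
$\kappa_*|\Gamma_j|=0$. Then $\sigma_{J_0}(\mS-i\Id)\geq\sqrt2\geq\gamma_\star$.
\end{prop}
\begin{pf}
Let $u$ be a multiple of $e^{i\kappa x_1}$ in each of these subdomains, and
zero in the others. Such functions form a space of local solutions of dimension
$J_0$. They satisfy
$\langle\bl,\mB\overline u\rangle=\langle\mA u,\overline u\rangle=0$, so $\bl$
is orthogonal to $\mT\mB u$. Since $(\mS-i\Id)\bp=(1-i)(\bl-\mT\mB u)$, we get
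$\|(\mS-i\Id)\bp\|=\sqrt2\|\bp\|$ on a space of dimension $J_0$. For the second
inequality, note that $\mL/\sqrt2$ is a compact perturbation of the unitary
operator $(\Id+i\Pi)/\sqrt2$ on an infinite dimensional space.
\end{pf}

Thus the bound $\prod_{j\leq n}(\sigma_j(\mS-i\Id)/\gamma_\star)$ of
\cite[Sec.~6.1]{Claeys26} is at least $1$ as long as $n\leq J_0$. Likewise, the
coarse space condition $\|\mS-\mS_r\|<\gamma_\star$ of
\cite[Sec.~6.2]{Claeys26} forces $\mS_r-i\Id$ to have rank at least $J_0$. To
obtain uniform estimates we will treat $\Pi$ and $\mS$ together.

\section{Volume formulation}\label{sec:volume}

\emph{From now on $\mT=\mT_\sharp$, except in \S\ref{sec:boundary}.} Consider
the Hilbert space
\[
 \XX:=L^2(\Omega)\times L^2(\Omega)^d\times L^2(\partial\Omega),
\]
where the last factor is replaced by $\{0\}$ if $\kappa_*=0$. Let
$\pi_1,\pi_2,\pi_3$ be the orthogonal projections on the three factors, and put
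\[
 \mN:=-\pi_1+\pi_2-i\pi_3,\qquad
 \mE u:=(\kappa u,\nabla u,\sqrt{\kappa_*}\,u|_{\partial\Omega})
 \quad\text{for }u\in\HH(\Omega).
\]
Then $\langle\mA u,\overline v\rangle=(\mN\mE u,\mE v)$. We introduce three
nested closed subspaces of $\XX$,
\[
 \GG^0_\D:=\mE(\ker\mB)\ \subset\ \GG:=\mE(\mH^1(\Omega))\ \subset\
 \GG_\D:=\mE(\HH(\Omega)),
\]
with orthogonal projections $\mP^0_\D,\mP,\mP_\D$. The middle one does not
depend on the partition. We also set $\mQ:=\Id-\mP$, and let
$\mY_\D:=\mP_\D-\mP_\D^0$ be the orthogonal projection on
$\YY_\D:=\GG_\D\ominus\GG_\D^0$.

\begin{lem}\label{lem:embed}
For $\bp\in\HH(\Sigma)'$, let $\iota\bp\in\GG_\D$ be defined by
$(\iota\bp,\mE v)=\langle\bp,\mB\overline v\rangle$ for all $v\in\HH(\Omega)$.
Then $\iota$ is unitary from $\HH(\Sigma)'$ onto $\YY_\D$, and
\[
 \iota\,\mT\mB u=\mY_\D\mE u\quad\forall u\in\HH(\Omega),\qquad
 \iota\,\Pi=(2\mP-\Id)\,\iota .
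\]
\end{lem}
\begin{pf}
By \eqref{eq:Tsharp}, $\langle\mT\mB u,\mB\overline u\rangle$ is the minimum of
$\|\mE(u+u_0)\|^2$ over $u_0\in\ker\mB$, that is $\|\mY_\D\mE u\|^2$.
Polarization gives the first formula. As $\mT\mB$ is onto, it follows that
$\iota$ is unitary onto $\YY_\D$. It maps $\mT\mB(\mH^1(\Omega))$ onto
$\GG\ominus\GG_\D^0$, whose orthogonal complement in $\YY_\D$ is
$\GG_\D\ominus\GG$. The operator $2\mP-\Id$ equals $\Id$ on the first of these
spaces and $-\Id$ on the second.
\end{pf}

We identify $\HH(\Sigma)'$ with $\YY_\D$ through $\iota$. On the whole of $\XX$
we define
\[
 \widehat\Pi:=2\mP-\Id,\qquad
 \widehat\mS:=(\mN+i)(\mN-i)^{-1}=-i\pi_1+i\pi_2,\qquad
 \widehat\mL:=\Id+\widehat\Pi\widehat\mS .
\]
The operator $\mP\mN|_\GG$ represents the form $a$, so it is invertible by
\eqref{eq:alpha} and the Fredholm alternative. Put
\[
 \mG:=(\mP\mN|_\GG)^{-1}\mP,\qquad
 \widehat\mW:=\mN-(\mN-i)\,\mG\,(\mN+i).
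\]
None of these operators involves the partition.

\begin{thm}\label{thm:compression}
The operator $\widehat\mL$ is invertible, with
$\widehat\mL^{-1}=(\Id+i\widehat\mW)/2$. For $\mT=\mT_\sharp$ and every
partition $\D$,
\begin{equation}\label{eq:compression}
 \boxed{\ (\Id+\Pi\mS)^{-1}
 =\mY_\D\,(\Id+\widehat\Pi\widehat\mS)^{-1}\big|_{\YY_\D}.\ }
\end{equation}
\end{thm}
\begin{pf}
We have
\begin{equation}\label{eq:factor}
 \widehat\mL(\mN-i)=(\mN-i)+\widehat\Pi(\mN+i)=2(\mP\mN-i\mQ).
\end{equation}
If the right hand side vanishes at $U$, then $U\in\GG$ and $\mP\mN U=0$, so
$U=0$. Given $x\in\XX$, take $U=\frac i2(x-\mG(\mN+i)x)$. Since
$\mP\mN\mG=\mP$ and $\mQ\mG=0$, we find $2(\mP\mN-i\mQ)U=\mP x+\mQ x=x$. Hence
$\widehat\mL$ is invertible and
$\widehat\mL^{-1}x=(\mN-i)U=(x+i\widehat\mW x)/2$.

Now let $\bp\in\YY_\D$, let $u$ be the corresponding local solution, and put
$U=\mE u$. The relation $\mA u=\mB^*\bl$ means that $\bl=\mP_\D\mN U$, and this
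vector lies in $\YY_\D$. With Lemma \ref{lem:embed} we obtain
$\bp=\mY_\D(\mN-i)U$. Moreover $\mP\bl=\mP\mN U$, and $\mQ\mY_\D U=\mQ U$
because $U-\mY_\D U\in\GG$. So \eqref{eq:local} and \eqref{eq:factor} give
\[
 \mL\bp=2\mP\mN U-2i\mQ U=\widehat\mL(\mN-i)U .
\]
Therefore $\mY_\D\widehat\mL^{-1}\mL\bp=\bp$, which is \eqref{eq:compression}.
\end{pf}

We will often use \eqref{eq:compression} in the form
\begin{equation}\label{eq:W}
 \mL^{-1}=(\Id+i\mW)/2,\qquad \mW:=\mY_\D\widehat\mW|_{\YY_\D}.
\end{equation}
Let $\Theta$ be the convex hull of the spectrum of $\mN$, and define an
exponent $\beta$ as follows:
\[
 \begin{array}{lll}
 \Theta=[-1,1], & \beta:=1/d & \text{if }\kappa_*=0,\\[2pt]
 \Theta=\text{the triangle with vertices }-1,\ 1,\ -i,\quad
 & \beta:=1/(2d)\quad & \text{if }\kappa_*>0.
 \end{array}
\]
We write $\mX\equiv\mX'$ when $\sigma_j(\mX-\mX')\leq Cj^{-\beta}$ for all $j$.
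This relation is preserved by sums, by adjoints, and by products with operators
that are bounded uniformly in the partition.

\begin{lem}\label{lem:split}
Let $\widehat\mW_0:=\mQ\mN\mQ-\mP$ and
$\widehat\mK:=\widehat\mW-\widehat\mW_0$. The numerical range of
$\widehat\mW_0$ is contained in $\Theta$. Moreover
$\mN\mP\equiv\mP\equiv\mP\mN$ and $\widehat\mK\equiv0$.
\end{lem}
\begin{pf}
For a unit vector $x$, the number
$(\widehat\mW_0x,x)=(\mN\mQ x,\mQ x)-\|\mP x\|^2$ is a convex combination of
eigenvalues of $\mN$. Next, the embedding $\mH^1(\Omega)\subset L^2(\Omega)$
has singular values $O(j^{-1/d})$. By the trace inequality
$\|u\|^2_{L^2(\partial\Omega)}\leq C\|u\|_{L^2(\Omega)}\|u\|_{\mH^1(\Omega)}$,
the trace map into $L^2(\partial\Omega)$ has singular values $O(j^{-1/(2d)})$.
Hence $\pi_k\mP\equiv0\equiv\mP\pi_k$ for $k=1,3$. Since
$\mN=\Id-2\pi_1-(1+i)\pi_3$, this gives $\mN\mP\equiv\mP\equiv\mP\mN$, and so
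$\mN\equiv\mP+\mQ\mN\mQ$. Finally $\mG=\mG\mP\equiv\mG\mN\mP=\mP$, so that
$(\mN-i)\mG(\mN+i)\equiv(1-i)(1+i)\mP=2\mP$.
\end{pf}

The operator $\widehat\Pi\widehat\mS$ has a meaning in the time domain. On
$L^2(\Omega)\times L^2(\Omega)^d$, consider the maximal dissipative operator of
linear acoustics,
\[
 \mathcal A(\phi,\bv):=\kappa^{-1}(\dive\bv,\nabla\phi).
\]
Its domain consists of the pairs $\phi\in\mH^1(\Omega)$,
$\bv\in\mH(\dive,\Omega)$ with $\kappa\,\bv\cdot\bn+\kappa_*\phi=0$ on
$\partial\Omega$. The Crank--Nicolson step of length $2/\kappa$ for the system
$\partial_t\phi=\dive\bv$, $\partial_t\bv=\nabla\phi$ is
$(\Id+\mathcal A)(\Id-\mathcal A)^{-1}$.

\begin{prop}\label{prop:CN}
The operator $\widehat\Pi\widehat\mS$ vanishes on the third factor of $\XX$.
Its compression to the first two factors is
$-i(\Id+\mathcal A)(\Id-\mathcal A)^{-1}$.
\end{prop}
\begin{pf}
The first claim holds because $\widehat\mS\pi_3=0$. For $(\phi,\bv)$ in the
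domain of $\mathcal A$, set $x_1=\mE(\phi/\kappa)$ and
$x_2=(\kappa^{-1}\dive\bv,\ \bv,\
\kappa^{-1}\sqrt{\kappa_*}\,\phi|_{\partial\Omega})$. Then $x_1\in\GG$, and
$x_2\perp\GG$ by Green's formula and the boundary condition. The vector
$x=((\Id-\mathcal A)(\phi,\bv),0)$ satisfies $\widehat\mS x=-i(x_1-x_2)$. Hence
$\widehat\Pi\widehat\mS x=-i(x_1+x_2)$, whose first two components are
$-i(\Id+\mathcal A)(\phi,\bv)$.
\end{pf}

\section{Refinement of the partition}\label{sec:refinement}

\subsection{Monotonicity and limit}

Put $\widehat\gamma:=\|\widehat\mL^{-1}\|^{-1}>0$. The next result requires no
shape regularity.

\begin{thm}\label{thm:refine}
Let $\mT=\mT_\sharp$.
\begin{itemize}
\item[i)] If $\D'$ refines $\D$, then
$\sigma_j(\mL_\D^{-1})\leq\sigma_j(\mL_{\D'}^{-1})\leq
\sigma_j(\widehat\mL^{-1})$ for all $j$. In particular
$\gamma_\star(\D)\geq\gamma_\star(\D')\geq\widehat\gamma$.
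\item[ii)] Along any sequence of partitions with $h(\D)\to0$, we have
$\gamma_\star(\D)\to\widehat\gamma$, and $\mY_\D\to\Id$ and
$\mL_\D\mY_\D\to\widehat\mL$ strongly in $\XX$.
\item[iii)] If $\kappa_*=0$, then
$\widehat\gamma=\sqrt{1+\alpha}-\sqrt{1-\alpha}$.
\end{itemize}
\end{thm}
\begin{pf}
i) Restriction gives $\GG_\D\subset\GG_{\D'}$, and extension by zero gives
$\GG^0_{\D'}\subset\GG^0_\D$. So $\YY_\D\subset\YY_{\D'}$. By
\eqref{eq:compression}, $\mL_\D^{-1}$ is a compression of $\mL_{\D'}^{-1}$,
which is a compression of $\widehat\mL^{-1}$.

ii) Take $x=(\phi,\bv,g)\in\XX$, where $\phi,\bv$ are smooth and compactly
supported in $\Omega$, and $g$ is continuous. Such vectors are dense. Define
$u\in\HH(\Omega)$ as follows. If $\Gamma_j=\emptyset$, pick $\bx_j\in\Omega_j$
and set $u(\bx)=\phi(\bx_j)/\kappa+\bv(\bx_j)\cdot(\bx-\bx_j)$ in $\Omega_j$.
Otherwise pick $\bx_j\in\Gamma_j$ and set $u=g(\bx_j)/\sqrt{\kappa_*}$ in
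$\Omega_j$, or $u=0$ if $\kappa_*=0$. The subdomains of the second kind have
total volume at most $Ch(\D)$. By uniform continuity $\mE u\to x$, hence
$\mP_\D x\to x$. For $w\in\ker\mB$, integration by parts and Friedrichs'
inequality in each subdomain give
\[
 |(x,\mE w)|=\Big|\int_\Omega(\kappa\phi-\dive\bv)\overline w\,d\bx\Big|
 \leq h(\D)\,\|\kappa\phi-\dive\bv\|_{L^2(\Omega)}\|\mE w\| ,
\]
hence $\mP_\D^0x\to0$. So $\mY_\D\to\Id$ strongly. It follows that
$\|\mY_\D\widehat\mL^{-1}\mY_\D\|\to\|\widehat\mL^{-1}\|$. For any $y\in\XX$,
\eqref{eq:compression} and $\|\mL_\D\|\leq2$ also give
\[
 \mL_\D\mY_\D\widehat\mL^{-1}y
 =\mY_\D y+\mL_\D\mY_\D\widehat\mL^{-1}(y-\mY_\D y)\to y .
\]

iii) Here $\mathcal A$ is skew-adjoint. Its spectrum consists of the numbers
$\pm i\sqrt{\mu_k}/\kappa$, where $0=\mu_0<\mu_1\leq\dots$ are the Neumann
eigenvalues of $\Omega$. Write $\sqrt{\mu_k}/\kappa=\tan(\pi/4+\delta_k)$ with
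$|\delta_k|\leq\pi/4$, and let $\delta=\min_k|\delta_k|$. Proposition
\ref{prop:CN} and the spectral theorem yield
\[
 \widehat\gamma=\min_k\frac{\sqrt2\,|\kappa-\sqrt{\mu_k}|}
 {\sqrt{\kappa^2+\mu_k}}=2\sin\delta,\qquad
 \alpha=\min_k\frac{|\kappa^2-\mu_k|}{\kappa^2+\mu_k}=\sin2\delta .
\]
We conclude with $\sqrt{1\pm\sin2\delta}=\cos\delta\pm\sin\delta$.
\end{pf}

For $\kappa_*=0$ and $\mT=\mT_+$, the estimate recalled in
\cite[Sec.~4]{Claeys26} reads $\gamma_\star\geq\sqrt2\,\alpha/5$. Theorem
\ref{thm:refine} replaces it with a bound that becomes an equality in the limit
of small subdomains.

\subsection{Role of the boundary term}\label{sec:boundary}

On a fixed partition, the mass term in \eqref{eq:Tsharp} is only a compact
perturbation. Nevertheless the uniform lower bound on $\gamma_\star$ fails
without it.

\begin{prop}\label{prop:Tplus}
If $\kappa_*>0$ and $\mT=\mT_+$, then $\gamma_\star(\D)\leq C\,h(\D)$ for every
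partition $\D$.
\end{prop}
\begin{pf}
Since $\gamma_\star\leq2$, we may assume that $h(\D)$ is small. For
$\phi\in L^2(\partial\Omega)$, let $w_\phi\in\mH^1(\Omega)$ solve
$a(w_\phi,v)=-i\kappa_*\int_{\partial\Omega}\phi\overline v\,ds$ for all
$v\in\mH^1(\Omega)$. The map $\phi\mapsto w_\phi|_{\partial\Omega}$ is compact
on $L^2(\partial\Omega)$, so it is not the identity. We can therefore fix
$\phi\in C^\infty(\overline\Omega)$ with
$\|\phi-w_\phi\|_{L^2(\partial\Omega)}=2$.

Let $u_0=\phi$ in the subdomains with $\Gamma_j\neq\emptyset$, and $u_0=0$ in
the others. Then $\eta^2:=\sum_j\|u_0\|^2_{\mH^1(\Omega_j)}\leq Ch(\D)$ and
$\|\mT\mB u_0\|\leq\eta$. Let $w\in\mH^1(\Omega)$ solve
$a(w,v)=\langle\mA u_0,\overline v\rangle$ for all $v\in\mH^1(\Omega)$, and put
$u=u_0-w$. We have $\|w-w_\phi\|_{\mH^1(\Omega)}\leq\eta/\alpha$, so
$\|u\|_{L^2(\partial\Omega)}\geq1$ for small $h(\D)$.

Since $\mA u$ vanishes on $\mH^1(\Omega)$, $u$ is a local solution and
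$\Pi\bl=-\bl$. As $\Pi\mT\mB w=\mT\mB w$, \eqref{eq:local} gives
$\mL\bp=-i(\Id-\Pi)\mT\mB u_0$ and $(\Id-\Pi)\bp=2\bl+\mL\bp$. Hence
$\|\mL\bp\|\leq2\eta$ and $\|\bp\|\geq\|\bl\|-\eta$. On the other hand
\[
 \eta\|\bl\|\geq|\langle\mA u,\overline{u}_0\rangle|
 =|\langle\mA u,\overline u\rangle|
 \geq\kappa_*\|u\|^2_{L^2(\partial\Omega)}\geq\kappa_* .
\]
Thus $\gamma_\star\leq\|\mL\bp\|/\|\bp\|\leq2\eta^2/(\kappa_*-\eta^2)$.
\end{pf}

In particular, when $\kappa_*>0$, the constant $\|a\|$ in the lower bound of
\cite[Sec.~4]{Claeys26} cannot be the continuity modulus on $\mH^1(\Omega)$. In
\cite{ClaeysNSA} it is the modulus of $\mA$ on the broken space, which depends
on the partition.

\section{Worst case behaviour of GMRes}\label{sec:gmres}

We return to $\mT=\mT_\sharp$. Let $\mathbb P_n$ be the space of polynomials of
degree at most $n$. After $n$ iterations of GMRes on $\mL_\D\bp=\bff$, in the
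scalar product given by $\mT^{-1}$, the largest possible relative residual is
\[
 \rho_n(\D):=\sup_{\br\neq0}\ \min_{q\in\mathbb P_n,\ q(0)=1}
 \frac{\|q(\mL_\D)\br\|}{\|\br\|}.
\]
By \cite[Sec.~5.1]{Claeys26}, $\rho_n(\D)^{1/n}\to0$ for each $\D$. We are
interested in $\sup_\D\rho_n(\D)$.

Let $\Psi$ map the exterior of $\Theta$ conformally onto the exterior of the
unit disc, with $\Psi(\infty)=\infty$, and define
\begin{equation}\label{eq:theta}
 \theta:=1/|\Psi(i)| .
\end{equation}
This number only depends on whether $\kappa_*$ vanishes. For the segment,
$\Psi(m)=m+\sqrt{m^2-1}$ and $\theta=\sqrt2-1$. The triangle lies strictly
between the segment and the lower half of the unit disc. The map
$m\mapsto(i(m-1)/(m+1))^{2/3}$ sends the exterior of this half disc onto the
upper half plane, with $\infty\mapsto e^{i\pi/3}$ and $i\mapsto e^{2i\pi/3}$.
For the half disc, \eqref{eq:theta} is therefore
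$|e^{i\pi/3}-e^{2i\pi/3}|/|e^{i\pi/3}-e^{-2i\pi/3}|=1/2$. By the Schwarz lemma,
$\sqrt2-1<\theta<1/2$ when $\kappa_*>0$.

In view of \eqref{eq:W}, we pass from $\mW$ to $\mL$ with the mutually inverse
maps
\[
 z(m):=\frac2{1+im},\qquad m(z):=i\Big(1-\frac2z\Big).
\]
Let $\Lambda:=z(\Theta)$, and let $\Phi$ map the exterior of $\Lambda$
conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$.
Since $z(\infty)=0$ and $z(i)=\infty$, the conformal invariance and the
symmetry of Green's function give $|\Phi(0)|=1/\theta$.

\subsection{Upper bound}

\begin{prop}\label{prop:upper}
Let $\mT=\mT_\sharp$. For each $\tau>\theta$ there is $C_\tau$, depending only
on $\tau,\Omega,\kappa,\kappa_*$, such that $\rho_n(\D)\leq C_\tau\tau^n$ for
all $n$ and all partitions $\D$.
\end{prop}
\begin{pf}
Constants in this proof may depend on $\tau$. Fix $b\in(1,1/\theta)$ with
$b\theta\leq\tau$, and let $\mathcal O:=\{|\Phi|\geq b\}\cup\{\infty\}$. The
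origin is interior to $\mathcal O$, and $m(\mathcal O)$ lies at a distance
$2\epsilon>0$ from $\Theta$. By Lemma \ref{lem:split} there is $r\geq1$ with
$\sigma_{r+1}(\widehat\mK)\leq\epsilon$. Neither $\epsilon$ nor $r$ depends on
$\D$. Truncating the singular value decomposition of $\widehat\mK$ and
compressing to $\YY_\D$, we obtain
\[
 \mW=\mW_1+\mF_1\mF_2,\qquad \mF_1:\CC^r\to\YY_\D,\quad\mF_2:\YY_\D\to\CC^r,
\]
where $\|\mF_1\|\leq1$, $\|\mF_2\|\leq\|\widehat\mK\|$, and the numerical range
of $\mW_1$ is within $\epsilon$ of $\Theta$.

The function $\mZ(z):=(m(z)-\mW_1)^{-1}$ is thus holomorphic near $\mathcal O$,
with $\mZ(0)=0$ and $\|\mZ\|\leq1/\epsilon$ on $\mathcal O$. Consider the
$r\times r$ matrix $\mM:=\Id-\mF_2\mZ\mF_1$, its determinant $g$, and its
adjugate $\operatorname{adj}\mM$. We have $g(0)=1$, and both $|g|$ and
$\|\operatorname{adj}\mM\|$ are at most $(1+\|\widehat\mK\|/\epsilon)^r$ on
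$\mathcal O$. Direct multiplication and \eqref{eq:W} give
\[
 (m(z)-\mW)\big(g\mZ+\mZ\mF_1(\operatorname{adj}\mM)\mF_2\mZ\big)=g\,\Id,
 \qquad z-\mL=\frac{z}{2i}\,\mL\,(m(z)-\mW).
\]
So, for large $|z|$,
\begin{equation}\label{eq:resolvent}
 g(z)(z-\mL)^{-1}=\frac{2i}z
 \big(g\mZ+\mZ\mF_1(\operatorname{adj}\mM)\mF_2\mZ\big)\mL^{-1}.
\end{equation}
The right hand side is holomorphic near $\mathcal O$, including at $z=0$. Since
$\|\mL^{-1}\|\leq1/\widehat\gamma$, its norm is at most $C$ on the curve
$\partial\mathcal O=\{|\Phi|=b\}$.

Let $q_n\in\mathbb P_n$ be the polynomial part of the Laurent expansion of
$g\Phi^n$ at infinity. As $g\Phi^n-q_n=O(1/z)$, integration over a large circle
gives
\[
 q_n(\mL)=\frac1{2i\pi}\oint\Phi(z)^ng(z)(z-\mL)^{-1}dz,\qquad
 q_n(0)=\frac1{2i\pi}\oint\Phi(z)^ng(z)\frac{dz}z .
\]
Move both contours to $\partial\mathcal O$. By \eqref{eq:resolvent} the first
integral meets no singularity, so $\|q_n(\mL)\|\leq Cb^n$. The second one
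collects the residue $\Phi(0)^n$, so $|q_n(0)|\geq\theta^{-n}-Cb^n$. Since
$b\theta<1$, the polynomial $q_n/q_n(0)$ shows that
$\rho_n(\D)\leq C(b\theta)^n$ for $n\geq n_0$, with $n_0$ independent of $\D$.
For $n<n_0$ we use $\rho_n\leq1$.
\end{pf}

\subsection{Lower bound}

We now show that small subdomains of suitable shapes create approximate
eigenvalues all along the boundary of $\Lambda$. We say that $\partial\Omega$
has a \emph{flat piece} if $\Omega$ coincides with a half space near some
boundary point. The \emph{open edges} of $\Theta$ are its sides without their
end points. For $\kappa_*=0$ the only open edge is $(-1,1)$.

\begin{lem}\label{lem:shapes}
Let $m$ lie on an open edge of $\Theta$. Let $\bx_0$ be a point of $\Omega$ if
$m$ is real, and a point of a flat piece of $\partial\Omega$ otherwise. There
is a sequence of Lipschitz domains $\omega\subset\Omega$ shrinking to $\bx_0$,
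with $\Omega\setminus\overline\omega$ a Lipschitz domain, and of functions
$\phi\in\mH^1(\omega)$ with $\|\mE\phi\|=1$, such that
\begin{equation}\label{eq:quasi}
 \sup_{v\in\mH^1(\omega),\ \|\mE v\|=1}|((\mN-m)\mE\phi,\mE v)|\to0 .
\end{equation}
Here functions on $\omega$ are extended by zero, as elements of $\HH(\Omega)$.
\end{lem}
\begin{pf}
We take $\bx_0=0$, and each $\phi$ below is understood to be normalized. In the
last two cases we choose coordinates such that $\Omega=\{x_d>0\}$ near $0$, and
write $\Gamma=\partial\omega\cap\partial\Omega$.

\smallskip\noindent
\emph{Edge from $-1$ to $1$: dumbbells.} Write
$m=(\mu-\kappa^2)/(\mu+\kappa^2)$ with $\mu>0$. Join the centers of facing
sides of two unit cubes by a bar of length $1$ whose cross section is a cube of
side $\eta$. Consider the function that equals $\pm1$ on the two cubes and is
affine along the bar. It shows that the first positive Neumann eigenvalue
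$\mu_\eta$ of this domain tends to $0$ with $\eta$. Let $\omega$ be this domain
scaled by the factor $(\mu_\eta/\mu)^{1/2}\to0$. Then $\omega$ has a Neumann
eigenfunction $\phi$ with eigenvalue $\mu$, and the left hand side of
\eqref{eq:quasi} vanishes.

\smallskip\noindent
\emph{Edge from $1$ to $-i$: thin plates.} Write $m=(t-i)/(t+1)$ with $t>0$.
For small $s$, define $\eta=O(s^2)$ by $(\pi/s)\tanh(\pi\eta/s)=t\kappa_*$.
Take
\[
 \omega=(0,s)^{d-1}\times(0,\eta),\qquad
 \phi=\cos(\pi x_1/s)\cosh(\pi(\eta-x_d)/s).
\]
The function $\phi$ is harmonic, with $\partial_{\bn}\phi=t\kappa_*\phi$ on
$\Gamma$ and $\partial_{\bn}\phi=0$ on the other faces. Since $(1-m)t=i+m$,
Green's formula gives
$((\mN-m)\mE\phi,\mE v)=-(1+m)\kappa^2\int_\omega\phi\overline v\,d\bx$. This
implies \eqref{eq:quasi}, because
$\|\phi\|^2_{L^2(\omega)}\leq\eta\|\phi\|^2_{L^2(\Gamma)}\leq\eta/\kappa_*$.

\smallskip\noindent
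\emph{Edge from $-1$ to $-i$: cubes on a stalk.} Write
$m=-(\kappa^2+i\kappa_*t)/(\kappa^2+\kappa_*t)$ with $t>0$. For small $s$,
define $\eta<s$ by $\eta^{d-1}=ts^d$. Take $\omega=\omega'\cup\omega''$ with
\[
 \omega'=(-s/2,s/2)^{d-1}\times(s,2s),\qquad
 \omega''=(-\eta/2,\eta/2)^{d-1}\times(0,2s),
\]
and let $\phi$ be constant. As $|\omega|=s^d(1+ts)$ and $|\Gamma|=ts^d$, the
number $m_s:=(\mN\mE\phi,\mE\phi)$ tends to $m$. Given $v\in\mH^1(\omega)$, let
$v'$ be $v$ minus its mean over $\omega'$. Poincar\'e's inequality gives
$\|v'\|_{L^2(\omega')}\leq Cs\|\nabla v\|_{L^2(\omega)}$. By integration along
vertical lines, the integral of $|v'|^2$ over any horizontal section of
$\omega''$, including $\Gamma$, is at most
$2s^{-1}\|v'\|^2_{L^2(\omega')}+4s\|\nabla v\|^2_{L^2(\omega)}$. Hence
\[
 \|v'\|^2_{L^2(\omega)}+\|v'\|^2_{L^2(\Gamma)}
 \leq Cs\|\nabla v\|^2_{L^2(\omega)} .
\]
The vector $(\mN-m_s)\mE\phi$ is orthogonal to $\mE\phi$, and its second
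component is zero. So
$|((\mN-m_s)\mE\phi,\mE v)|=|((\mN-m_s)\mE\phi,\mE v')|\leq
C\sqrt s\,\|\mE v\|$.
\end{pf}

\begin{prop}\label{prop:lower}
Let $\mT=\mT_\sharp$. Assume that $\kappa_*=0$ or that $\partial\Omega$ has a
flat piece. For each $n\geq1$, the supremum of $\rho_n(\D)$ over partitions
with $n+2$ subdomains is at least $\theta^n/(2n+2)$.
\end{prop}
\begin{pf}
Choose $n+1$ points of $\partial\Lambda$ that maximize the modulus of the
Vandermonde determinant. Their Lagrange polynomials are bounded by $1$ on
$\partial\Lambda$. After a small perturbation we get distinct nodes
$z_k=z(m_k)$, $0\leq k\leq n$, with each $m_k$ on an open edge of $\Theta$,
whose Lagrange polynomials $l_k$ are bounded by $2$ on $\partial\Lambda$. The
maximum principle for $l_k/\Phi^n$ outside $\Lambda$ gives
$|l_k(0)|\leq2\theta^{-n}$. If $q\in\mathbb P_n$ and $q(0)=1$, then
$\sum_kl_k(0)q(z_k)=1$, so that
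\begin{equation}\label{eq:nodes}
 \sum_k|q(z_k)|^2\geq\frac{\theta^{2n}}{4(n+1)} .
\end{equation}

Apply Lemma \ref{lem:shapes} to $m_0,\dots,m_n$, at $n+1$ distinct points. The
domains $\omega_0,\dots,\omega_n$ and the rest of $\Omega$ form a sequence of
partitions $\D$. All limits below are taken along this sequence, with $n$
fixed. The vectors $x_k:=\mE\phi_k\in\GG_\D$ are orthonormal. They converge
weakly to $0$, since their supports shrink to points, and
$\mP_\D(\mN-m_k)x_k\to0$ by \eqref{eq:quasi}. In particular
$\mP(\mN-m_k)x_k\to0$. The operator $\mP(\mN-\Id)$ is compact by Lemma
\ref{lem:split}, so $\mP(\mN-\Id)x_k\to0$ as well. Since $m_k\neq1$, we deduce
that $\mP x_k\to0$.

The vectors $y_k:=\mQ x_k$ belong to $\GG_\D\ominus\GG\subset\YY_\D$, and
$y_k-x_k\to0$. Using $\mY_\D\mQ=\mQ\mP_\D$ and the compactness of
$\widehat\mK$, we obtain
\[
 \mW y_k=\mQ\mP_\D\mN y_k+\mY_\D\widehat\mK y_k=m_ky_k+o(1).
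\]
By \eqref{eq:W} and $\|\mL\|\leq2$, it follows that $\mL y_k=z_ky_k+o(1)$. Take
$\br=\sum_ky_k$, so that $\|\br\|^2\to n+1$. On the finite dimensional space
$\mathbb P_n$, the quadratic forms $q\mapsto\|q(\mL)\br\|^2$ converge to
$q\mapsto\sum_k|q(z_k)|^2$, which is positive definite. Their ratio to this
limit therefore tends to $1$ uniformly in $q\neq0$, and \eqref{eq:nodes} gives
the result.
\end{pf}

Propositions \ref{prop:upper} and \ref{prop:lower} together answer the question
of the introduction.

\begin{thm}\label{thm:main}
Let $\Omega\subset\RR^d$, $d\geq2$, be a bounded Lipschitz domain. Assume
\eqref{eq:alpha}, and let $\mT=\mT_\sharp$. If $\kappa_*=0$, then
\[
 \boxed{\ \lim_{n\to\infty}\ \sup_\D\ \rho_n(\D)^{1/n}=\sqrt2-1 .\ }
\]
If $\kappa_*>0$, then
$\limsup_{n\to\infty}\sup_\D\rho_n(\D)^{1/n}\leq\theta<1/2$, where $\theta$ is
the constant \eqref{eq:theta} of the triangle with vertices $-1,1,-i$. If
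moreover $\partial\Omega$ has a flat piece, the limit exists and equals
$\theta$.
\end{thm}

\subsection{Shape regular partitions}

The subdomains of Lemma \ref{lem:shapes} degenerate. We finally show that,
without such degeneration, the number of subdomains cannot destroy superlinear
convergence. Given $c_0\geq1$, call a partition \emph{$c_0$-regular} if the
following two conditions hold.
\begin{itemize}
\item Each $\Omega_j$ is the image of a cube $(0,h_j)^d$ by a map that is
$c_0$-Lipschitz and has a $c_0$-Lipschitz inverse.
\item If $\kappa_*>0$, then for each $j$ either $|\Gamma_j|=0$ or
$|\Gamma_j|\geq h_j^{d-1}/c_0$.
\end{itemize}
The sizes $h_j$ need not be comparable. In this subsection all constants,
including the one in the relation $\equiv$, may depend on $c_0$.

\begin{lem}\label{lem:commute}
For $c_0$-regular partitions, $\mP_\D\mN\equiv\mN\mP_\D$.
\end{lem}
\begin{pf}
Since $\pi_k$ and $\mP_\D$ are self-adjoint, it suffices to prove that
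$(\Id-\mP_\D)\pi_k\mP_\D\equiv0$ for $k=1,3$. This follows if, for each
$\epsilon\in(0,1)$, there is a subspace of $\HH(\Omega)$ of codimension at most
$C\epsilon^{-d}$ on which
\begin{equation}\label{eq:dist}
 \operatorname{dist}(\pi_k\mE u,\GG_\D)\leq C\epsilon^{d\beta}\|\mE u\|,
 \qquad k=1,3 .
\end{equation}
Recall that $d\beta=1$ and $\pi_3=0$ if $\kappa_*=0$, and that $d\beta=1/2$
otherwise.

Whenever $h_j>\epsilon$, cut $(0,h_j)^d$ into $\lceil h_j/\epsilon\rceil^d$
equal cubes, and require the pull-back of $u$ to have zero mean on each of
them. As $\sum_jh_j^d\leq C$, there are at most $C\epsilon^{-d}$ constraints.
Contributions of different subdomains are orthogonal, so we may check
\eqref{eq:dist} for $u$ supported in a single $\Omega_j$. If $h_j>\epsilon$,
the Poincar\'e and trace inequalities on the small cubes give
\begin{equation}\label{eq:poincare}
 \|u\|_{L^2(\Omega_j)}+\sqrt\epsilon\,\|u\|_{L^2(\partial\Omega_j)}
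 \leq C\epsilon\|\nabla u\|_{L^2(\Omega_j)} ,
\end{equation}
so $\|\pi_k\mE u\|\leq C\epsilon^{d\beta}\|\mE u\|$.

If $h_j\leq\epsilon$, write $u=u'+c$, where $c$ is constant on $\Omega_j$ and
the pull-back of $u'$ has zero mean. Then $u'$ satisfies \eqref{eq:poincare},
and $\|\mE c\|\leq C\|\mE u\|$. It remains to check \eqref{eq:dist} for $c$,
for which $\mE c=\pi_1\mE c+\pi_3\mE c$. If $\kappa_*|\Gamma_j|=0$, then
$\pi_1\mE c=\mE c$ and $\pi_3\mE c=0$ both belong to $\GG_\D$. Otherwise
$|\Omega_j|\leq C\epsilon|\Gamma_j|$, so
$\|\pi_1\mE c\|=\|\mE c-\pi_3\mE c\|\leq C\sqrt\epsilon\,\|\mE c\|$.
\end{pf}

\begin{thm}\label{thm:regular}
Assume \eqref{eq:alpha}, and let $\mT=\mT_\sharp$. There is $C$, depending only
on $\Omega,\kappa,\kappa_*,c_0$, such that for every $c_0$-regular partition
$\D$ and every $n\geq1$,
\[
 \rho_n(\D)\leq\big(C\,n^{-1/(2d)}\big)^n\quad\text{if }\kappa_*=0,\qquad
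 \rho_n(\D)\leq\big(C\,n^{-1/(6d)}\big)^n\quad\text{if }\kappa_*>0 .
\]
\end{thm}
\begin{pf}
Let $\psi$ be the minimal polynomial of $\mN$ and $\ell$ its degree. Thus
$\psi(m)=m^2-1$ if $\kappa_*=0$, and $\psi(m)=(m^2-1)(m+i)$ otherwise. By Lemmas
\ref{lem:split} and \ref{lem:commute}, the projection $\mQ_\D:=\mP_\D-\mP$
satisfies $\mQ_\D\mN\equiv\mN\mQ_\D$. The compression of $\widehat\mW_0$ to
$\YY_\D$ equals $-\Id$ on $\GG\ominus\GG_\D^0$ and $\mQ_\D\mN\mQ_\D$ on
$\GG_\D\ominus\GG$. Since $\widehat\mK\equiv0$ and $\psi(-1)=0$, we get
\[
 \psi(\mW)\equiv\mQ_\D\,\psi(\mN)\,\mQ_\D=0 .
\]
By \eqref{eq:W}, $\mL(\mW-m)=(i-m)\mL-2i$ for all $m\in\CC$. Hence
$\mX:=\mL^\ell\psi(\mW)/\psi(i)$ is a monic polynomial of degree $\ell$ in
$\mL$, and $\sigma_j(\mX)\leq Cj^{-\beta}$.

We conclude with the argument of \cite{Moret}, written in terms of volumes of
parallelepipeds. Let $n=k\ell$ and $\|\br\|=1$. The norm of the GMRes residual
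is the distance $e$ from $\br$ to the span of $\mL\br,\dots,\mL^n\br$. If
$\br,\dots,\mL^n\br$ are linearly dependent, then $e=0$ because $\mL$ is
invertible. Otherwise, let $e'$ be the minimum of $\|q(\mL)\br\|$ over monic
polynomials $q$ of degree $n$. Computing $\vol(\br,\dots,\mL^n\br)$ in two
ways, and using Theorem \ref{thm:refine}, we find
\[
 e'\vol(\br,\dots,\mL^{n-1}\br)=e\vol(\mL\br,\dots,\mL^n\br)
 \geq e\,\widehat\gamma^{\,n}\vol(\br,\dots,\mL^{n-1}\br).
\]
A monic polynomial of degree $k$ in $\mX$ is monic of degree $n$ in $\mL$, so
\[
 e'\leq\frac{\vol(\br,\dots,\mX^k\br)}{\vol(\br,\dots,\mX^{k-1}\br)}
 \leq\frac{\vol(\mX\br,\dots,\mX^k\br)}{\vol(\br,\dots,\mX^{k-1}\br)}
 \leq\prod_{j=1}^k\sigma_j(\mX).
\]
Therefore $\rho_{k\ell}(\D)\leq\widehat\gamma^{-k\ell}C^k(k!)^{-\beta}$. For
general $n$, take $k=\lfloor n/\ell\rfloor$ and use $\rho_n\leq\rho_{k\ell}$.
Stirling's formula gives $\rho_n(\D)\leq(Cn^{-\beta/\ell})^n$ with a larger
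$C$.
\end{pf}

We do not claim that these two exponents are optimal. By Proposition
\ref{prop:obstruction}, the number of singular values of $\mS-i\Id$ that are at
least $\sqrt2$ grows with the number of interior subdomains. Theorem
\ref{thm:regular} shows that, on regular partitions, the onset of superlinear
convergence is nevertheless bounded independently of this number.

\end{document}
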